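# Thompson Sampling for Online Matrix Factorization Is Cryptographically Hard under Adaptive Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) for matrix-factorization recommendation needs samples from the posterior of probabilistic matrix factorization (PMF). Practical algorithms approximate them with particles or Markov chains. We show that if one-way functions exist and users may arrive adaptively, then no polynomial-time agent can track TS. This holds at rank one, with Gaussian factors and noise drawn from the model itself, and with every item always available. Our environment sees only the history and chooses only who arrives next. With $n$ users, items and rounds, every efficient agent, with probability $1-o(1)$, reaches a round in which one of its recommendation probabilities differs from that of TS by a factor $n^{\Omega(1)}$. If the environment may also restrict the available items, the same assumption gives a regret gap at every fixed rank: TS has negligible Bayesian regret, while every efficient agent has regret at least $n^{1-\epsilon}$. Finally, at every fixed rank, some polynomial-time adaptive logging policy makes the PMF posterior hard to sample if and only if one-way functions exist.

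## 1 Introduction

A recommender that starts without data must explore while it learns the features of its users and items. Kawale et al. [1] proposed to do this by running Thompson sampling on the Gaussian PMF model [2, 3]. Their algorithm, particle Thompson sampling (PTS), approximates the posterior with a Rao-Blackwellized particle filter. Their regret analysis, which treats a discretized rank-one model, assumes exact posterior samples. This leaves a basic question. Can any efficient algorithm actually behave like TS in the PMF model?

Worst-case hardness of matrix completion [4, 5, 6] does not answer the question, because those reductions choose the ratings. TS only has to handle ratings that come from its own prior, on items that it has chosen itself. The prior is a product of Gaussians, so there is no evident place to hide a hard problem.

In this paper, we show that a hard problem can be hidden in the order in which users arrive. We prove three results.

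- **TS cannot be tracked (Theorem 1).** Suppose that one-way functions exist. At rank one, there is a polynomial-time adaptive arrival rule against which no efficient agent keeps its recommendation probabilities within a factor $n^\gamma$ of those of TS. Here $\gamma>0$ is an absolute constant. The result covers PTS with polynomially many particles, as well as all polynomial-time MCMC, variational and ensemble methods.
- **The loss can appear as regret (Theorem 2).** Suppose in addition that the environment may restrict the items on offer. At every fixed rank, it can make the regret of TS $n^{-\omega(1)}$ and the regret of every efficient agent at least $n^{1-\epsilon}$.
- **For logged data, the assumption is necessary (Theorem 3).** Hardness of PMF posterior sampling under some polynomial-time adaptive logging policy is equivalent to the existence of one-way functions.

The proof has two ideas. First, by waiting for suitable noise, the environment finds quadruples of users whose hidden signs are almost uniform, under the posterior, on the truth table of a majority gate. With these it evaluates a circuit on hidden bits and reveals only the output. Second, the environment wires the gates together without choosing any item. An imprecise user raises false hopes about a few items, and TS then shows these items to whoever arrives next.

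## 2 Probabilistic Matrix Factorization

There are $n$ users and $n$ items. The rank $K$ and the positive rational variances of the model are fixed as $n\to\infty$. After rescaling, the model is

$$U_i\sim\mathcal N(0,\varsigma^2I_K),\qquad V_j\sim\mathcal N(0,I_K),\qquad r_t=U_{i_t}^\top V_{j_t}+Z_t,\quad Z_t\sim\mathcal N(0,1), \tag{1}$$

with all factors and noise terms independent. The pair $(i_t,j_t)$ may depend on earlier observations. The rule that selects it cancels from Bayes' formula.

An item is *new* if it has not been rated, and *old* otherwise. Given $U$ and the observations, the $V_j$ are independent Gaussians, and new items still follow the prior. This is the structure that underlies the particle filter of [1].

We record the formulas for $K=1$. Write $u_i,v_j$ for the factors and $s_i=\operatorname{sign}u_i$. Condition on $u$. If user $h$ rates a new item $j$, then

$$r\sim\mathcal N(0,1+u_h^2),\qquad v_j\mid r\sim\mathcal N\Big(\frac{u_hr}{1+u_h^2},\frac1{1+u_h^2}\Big). \tag{2}$$

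If user $i$ gives the second rating $r'$ of this item, then

$$r'\sim\mathcal N\Big(\frac{u_iu_hr}{1+u_h^2},\;1+\frac{u_i^2}{1+u_h^2}\Big). \tag{3}$$

Thus a first rating says nothing about signs. As a function of the signs, the density of a second rating is proportional to $\exp(s_is_hX)$, where

$$X=\frac{|u_hu_i|\,rr'}{1+u_h^2+u_i^2}\sim\mathcal N(s_is_h\kappa^2,\kappa^2),\qquad \kappa^2=\frac{u_h^2u_i^2r^2}{(1+u_h^2)(1+u_h^2+u_i^2)}. \tag{4}$$

## 3 Matrix-Factorization Recommendation Bandit

The game lasts $n$ rounds. In round $t$ the environment presents a user $i_t$, the agent recommends an item $j_t$, and both observe $r_t$. Neither sees the factors. Let $H_t$ be everything observed before $j_t$ is chosen, and let $j^*(i)=\arg\max_jU_i^\top V_j$. Define

$$\pi_t(j)=\Pr(j^*(i_t)=j\mid H_t),\qquad q_t(j)=\Pr(j_t=j\mid H_t).$$

TS is the agent with $q_t=\pi_t$. We call round $t$ *$\gamma$-faithful* if

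$$n^{-\gamma}\pi_t(j)-n^{-2}\le q_t(j)\le n^\gamma\pi_t(j)+n^{-2}\quad\text{for every item }j. \tag{5}$$

*Efficient* means computable by randomized circuits of polynomial size, which includes all polynomial-time algorithms. One-way functions are taken to be secure against such circuits. *Negligible* means $n^{-\omega(1)}$.

Our environments read ratings to $n$ binary places, and an efficient agent reads polynomially many places. We argue in real arithmetic. Rounding changes a comparison made by the environment only with negligible probability. Likewise, Gaussian simulation with polynomially many extra digits changes the digits read by the agent only with negligible probability. We omit the rounding of large counts to integers.

### 3.1 Computing with Hidden Signs

If one-way functions exist, there is a polynomial-time pseudorandom generator $P:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ [7]. We always take $\lambda=n^{\Theta(1)}$. Following Naor's commitment scheme [8], draw $x=(z,x_1,\dots,x_\lambda,b)$ uniformly, with $z\in\{0,1\}^{3\lambda}$ and $x_k,b\in\{0,1\}^\lambda$. Set

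$$y=\big(z,\;P(x_1)\oplus b_1z,\;\dots,\;P(x_\lambda)\oplus b_\lambda z\big).$$

This string has two properties.

- **Binding.** $y$ determines $b$ unless $z$ is the XOR of two outputs of $P$. That event has probability at most $2^{-\lambda}$.
- **Hiding.** Let $b'$ be an independent uniform string. No efficient test distinguishes $(y,b)$ from $(y,b')$ with non-negligible advantage, since both are pseudorandom.

Compute $y$ from $x$ by a circuit of three-input majority gates, negations and the constant $0$, with each output produced by a majority gate. Let $S=\mathrm{poly}(\lambda)$ bound its total number of inputs, gates and outputs. Put $G=\lambda S$.

Suppose that users have hidden signs, and that the environment can *measure* two users to obtain a reading of their parity $s_is_{i'}$. A *cell* is a quadruple of users, whose signs we denote by $g_1,\dots,g_4$. It is *ideal* if $g$ is uniform subject to $g_4=\operatorname{maj}(g_1,g_2,g_3)$. Define

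$$F(g)=\sum_{k<l}f_{kl}g_kg_l=2g_4(g_1+g_2+g_3)-g_1g_2-g_1g_3-g_2g_3 .$$

**Lemma 1.** *Let the law of $g$ be proportional to $\exp(\beta F(g)+O(\delta))$, where $\beta\ge0$ and $\delta\le1$. Then $g_4\ne\operatorname{maj}(g_1,g_2,g_3)$ with probability $O(e^{-4\beta})$. Moreover, this law is within total variation distance $O(\delta+e^{-4\beta})$ of the ideal law.*

*Proof.* $F$ equals $3$ on the eight configurations that satisfy the majority relation. It is at most $-1$ on the others. ∎

The following procedure, EVALUATE, uses $G$ disjoint cells. Take an unused *reference* user, labeled $0$, and one unused user for each input bit. A *wire* is a pair $(i,c)$ with a known $c\in\{\pm1\}$. It encodes $0$ if $cs_i=s_0$, and $1$ otherwise. Input wires have $c=1$, the constant $0$ is the wire $(0,1)$, and negation flips $c$.

For a gate with input wires $(i_k,c_k)$, $k=1,2,3$, take $\lambda$ unused cells. In each of them, measure the $k$th user against $i_k$ for $k=1,2,3$. Select the first cell whose readings are $(c_1,c_2,c_3)$, and abort if there is none. Its fourth user, with $c=1$, is the output wire of the gate. After the last gate, measure each output of the circuit against the reference.

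**Lemma 2.** *Suppose that all readings are correct.*

*(i) If every cell satisfies the majority relation and there is no abort, the final readings encode $y$.*

*(ii) Suppose that the cells are ideal, the reference and input signs are uniform, and all of these are independent. Then the parities measured at gates are i.i.d. uniform and independent of $x$. In particular, the abort probability is at most $S(7/8)^\lambda$, and the conditional law of all measured parities given $x$ can be sampled efficiently from $y$ alone.*

*Proof.* The selected cell has $g_k=c_ks_{i_k}$ for $k\le3$. Majority commutes with multiplication by $s_0$, so (i) follows by induction over the gates. For (ii), the triple $(g_1,g_2,g_3)$ of an unused ideal cell is uniform and independent of everything used before it. Hence so are its three measured parities. The remaining parities are determined by $y$ and the known constants $c$. ∎

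### 3.2 An Environment That Steers Thompson Sampling

Let $K=1$. Fix the constants

$$\rho=10^{-6},\qquad \nu=\rho^3,\qquad \gamma=\nu/2,\qquad a=\sqrt{\rho/(1-\rho)},\qquad A=100/\rho,$$

and set

$$L=\sqrt{2\log n},\qquad \delta=n^{-\rho^2},\qquad \eta=\delta^2,\qquad \beta=0.1\rho^2\log n,$$

$$n_1=n^{\rho+\nu},\qquad n_2=n^{1-\rho+\nu},\qquad n_3=n^{1-0.7\rho}.$$

Choose $\lambda$ to be a small enough power of $n$ that $G\le n^\nu$.

The environment first finds *scouts*, with $|u_i|\approx a$, and *critics*, with $|u_i|\approx A$. Items rated during this search are *calibration items*. Any other old item is *closed* if a critic has rated it, and *open* otherwise. An open item $j$ has exactly one rating $r$, given by a scout. Its *heat* is $\theta_j=r/(aL)$. It is *hot* if $|\theta_j|\ge0.9$, and *cold* otherwise.

---

**Algorithm 1** The steering environment

1. Present each of $n^{0.45\rho}$ users $\eta^{-3}$ times. Abort if an old item is recommended.
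2. Label a user a scout if their mean squared rating is within $\eta$ of $1+a^2$, and a critic if it is within $\eta$ of $1+A^2$. Split the critics equally into *carriers* and *sweepers*.
3. For each of $n^{109\rho^2}$ disjoint quadruples of carriers, LINK all six pairs. Accept the quadruple as a cell if $|\hat J_{kl}-\beta f_{kl}|\le\delta$ for all $k<l$.
4. Abort if there are fewer than $G$ cells. Otherwise run EVALUATE on the first $G$ cells, with unused carriers as reference and inputs, and with LINK as the measurement.
5. For $k=1,\dots,\lambda$, run LINK$(0,i)$, where $i$ is the input user of the bit $b_k$.
6. Output *pass* if, in every link of line 5, the last rating of step L3 is positive.

**procedure** LINK$(i,i')$

- **L1.** Present an unused scout $h$ for $n_1$ rounds. Abort if an old item is recommended.
- **L2.** Present $i$ until $i$ rates an old item. Abort if this does not happen within $n_2$ rounds, or if that item is not a hot open item of $h$.
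- **L3.** Do the same with $i'$.
- **L4.** For $n_3$ rounds, present sweepers. Start with an unused one, and replace it by an unused one whenever it rates an old item. Abort if a calibration item or a closed item is recommended, or if a hot open item remains at the end.

---

After line 2, the environment also aborts in three further cases: it runs out of labeled users, a scout's rating has $|r|>2aL$, or a critic's rating has $|r|>(1-\rho/8)AL$. A forbidden recommendation causes the abort before its rating is read. An abort counts as failure. Once the algorithm stops, the environment presents a fixed user for the remaining rounds, which we ignore.

It remains to define the output of LINK. Let $X$ and $X'$ be the quantities (4) for the last ratings of L2 and L3, and put

$$J=\operatorname{artanh}(\tanh X\tanh X'). \tag{6}$$

The environment computes $\hat J$ by substituting $a$ and $A$ for the unknown magnitudes. Its reading of $s_is_{i'}$ is $\operatorname{sign}\hat J=\operatorname{sign}(XX')$.

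For large $n$, the algorithm makes at most $Q=n^{\rho/1000}$ links and stops within $T_0=n^{1-0.6\rho}$ rounds.

## 4 Analysis

**Theorem 1.** *Assume that one-way functions exist, and let $K=1$. Algorithm 1 is a deterministic polynomial-time adaptive environment that chooses only the users. Against it:*

*(a) every agent whose rounds are all $\gamma$-faithful passes with probability $1-o(1)$;*

*(b) every efficient agent passes with probability $o(1)$.*

*Consequently, the history of any efficient agent is at total variation distance $1-o(1)$ from that of TS. With probability $1-o(1)$, such an agent has a round that is not $\gamma$-faithful.*

### 4.1 What a Link Reveals

The results of this subsection hold for every agent.

Let $\mathcal C$ be the event that $u_i^2$ is within $2\eta$ of $a^2$ for every scout, and within $2\eta$ of $A^2$ for every critic. By (2) and chi-square concentration, $\mathcal C$ fails with negligible probability. Each user in line 1 receives each label with probability $\Omega(\eta)$, independently across users. So, except with negligible probability, a completed calibration yields at least $n^{0.44\rho}$ scouts, carriers and sweepers each.

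**Lemma 3.** *Condition on all magnitudes $|u_i|$.*

*(i) Given the past and the signs of the carriers, the transcript of LINK$(i,i')$ depends on those signs only through $s_is_{i'}$. If the agent is efficient, the transcript can be sampled efficiently from the past, the magnitudes and this parity. The likelihood of a completed link is proportional to $\exp(Js_is_{i'})$.*

*On $\mathcal C$, the following also hold for large $n$, conditionally on $u$ and the past.*

*(ii) Each of the events $\operatorname{sign}X\ne s_is_h$ and $\operatorname{sign}X'\ne s_{i'}s_h$ has probability at most $n^{-0.7\rho^2}$.*

*(iii) A completed link has $|J-\hat J|\le\delta/2$.*

*(iv) For any target $|\tau|\le2\beta$, with probability at least $n^{-18\rho^2}$ the link either aborts or has $|\hat J-\tau|\le\delta$.*

*Proof.* (i) No item is rated three times before the algorithm stops, so all ratings follow (2) and (3). Signs enter only the second ratings.

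A sweeper gives at most one second rating. Its sign is uniform and enters nowhere else, so its product with the relevant scout's sign can be replaced by an independent coin. After this replacement, $s_h$ enters only the last ratings of L2 and L3. Their parities have the form $(\xi,\xi s_is_{i'})$ for a fresh uniform sign $\xi$. This describes the sampler. Averaging over $\xi$ gives a likelihood proportional to

$$\cosh(X+s_is_{i'}X')\;\propto\;1+s_is_{i'}\tanh X\tanh X'\;\propto\;\exp(Js_is_{i'}).$$

(ii) The items in question have $0.9\le|\theta|\le2$. By (4),

$$\kappa=(1+o(1))\frac{\rho L|\theta|}{\sqrt{1-\rho+A^{-2}}}\in[0.89\rho L,\;2.01\rho L].$$

The probability of a wrong sign is at most $e^{-\kappa^2/2}\le n^{-0.7\rho^2}$.

(iii) The ratings are $O(L)$, and (6) is 1-Lipschitz in each argument. So $|J-\hat J|=O(\eta L^2)$.

(iv) We have $\kappa^2\ge1.5\rho^2\log n\ge2\beta+2$. Thus, with probability at least $1/2$, the link aborts or $|X|\ge2\beta+1$. When $X=X'=m$, formula (6) gives $J=\frac12\log\cosh 2m\ge m-1$. By monotonicity and oddness, if $|X|\ge2\beta+1$ then $J=\tau$ for some value of $X'$ in $[-2\beta-1,2\beta+1]$.

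By (iii) and the Lipschitz bound, it suffices that $X'$ fall within $\delta/2$ of this value. That interval lies in $[-\kappa^2,\kappa^2]$, where the density of $X'$ is at least

$$e^{-2\kappa^2}/(\kappa\sqrt{2\pi})\ge n^{-16.2\rho^2-o(1)}.$$

Multiplying by $\delta/2$ proves the claim. ∎

Define the *ideal experiment* as follows. Run lines 1 to 3 as usual, and then redraw the signs of the $G$ selected cells as independent ideal cells. Continue with the sampler of Lemma 3(i), giving EVALUATE the true parities in place of its readings.

**Lemma 4.** *For large $n$, the real and ideal experiments can be coupled so that their transcripts and their inputs $x$ agree, except with probability $n^{-0.3\rho^2}$.*

*Proof.* Condition on the magnitudes and on the history after line 3. By Lemma 3(i), the quadruples are independent, and the unused carriers have independent uniform signs. On $\mathcal C$, Lemma 3(iii) shows that each accepted cell has law proportional to $\exp(\beta F+O(\delta))$.

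Apply Lemma 1 to each selected cell, and Lemma 3(ii) to the $O(G)$ later links. Apart from the negligible failure of $\mathcal C$, the total error is

$$O\big(G(\delta+e^{-4\beta}+n^{-0.7\rho^2})\big)=O(n^{\nu-0.4\rho^2}).\qquad ∎$$

### 4.2 Efficient Agents Fail

*Proof of Theorem 1(b).* By Lemma 4 it suffices to treat the ideal experiment. That experiment can be simulated efficiently from $(y,b)$, as follows.

1. Simulate lines 1 to 3 directly from the model, and keep the magnitudes.
2. Generate the parities of line 4 from $y$, using Lemma 2(ii).
3. Use the parity $(-1)^{b_k}$ in the $k$th link of line 5.
4. Turn parities into transcripts by Lemma 3(i).

By hiding, replacing $b$ with an independent uniform $b'$ changes the probability of passing negligibly. In the simulation, $b'_k$ is first used in the last rating of L3 in the $k$th link of line 5. There it determines the sign of the mean of a Gaussian. That rating is therefore positive with conditional probability $1/2$. So with $b'$ the agent passes with probability at most $2^{-\lambda}$. ∎

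### 4.3 Faithful Agents Pass

*Proof of Theorem 1(a).* Define $L_-$ by $\Pr(\mathcal N(0,1)\ge L_-)=(\log n)^2/n$, so that $L_-=(1-o(1))L$. Call item $j$ *large* if $|v_j|\ge L_-$. Except with negligible probability, $s_iv_{j^*(i)}\ge L_-$ for all users $i$. The factors of the items, listed in the order of their first ratings, are i.i.d. standard Gaussians. In particular, each newly rated item is large with probability $n^{-1+o(1)}$.

**Step 1: forbidden items are avoided.** Let $I_t$ be a set of old items determined by $H_t$. Suppose that it is nonempty in at most $D$ rounds, all before the algorithm stops. Summing the upper bound in (5) gives

$$\mathbb E\,\#\{t:j_t\in I_t\}\le n^\gamma D\;\mathbb E\,\#\Big\{\text{large items in }\bigcup_tI_t\Big\}+o(1), \tag{7}$$

because the additive terms sum to at most $T_0^2n^{-2}$. We apply (7) four times.

| Items | Forbidden in | $D$ | Bound on the expected number of large items |
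|---|---|---|---|
| calibration | all rounds | $T_0$ | $n^{-1+0.46\rho}$ |
| closed | all rounds | $T_0$ | $n^{-2}$ |
| open | L1 | $Qn_1$ | $Qn_1n^{-1+o(1)}$ |
| cold open | L2, L3 | $2Qn_2$ | $Qn_1n^{-1-0.01\rho+o(1)}$ |

The first and third bounds simply count newly rated items. For the second, on $\mathcal C$ a critic can rate a large item without causing an abort only if $|Z_t|\ge(\rho A/8-o(1))L>12L$. For the fourth, a scout's rating of a large item is cold only if $|Z_t|\ge(0.1-o(1))aL$. This has probability at most $n^{-0.01\rho+o(1)}$.

In every row the right side of (7) is $o(1)$. For example, the last row gives $n^{\gamma+2\nu-0.008\rho+o(1)}+o(1)$. Hot open items of earlier scouts do not exist while the algorithm is running, because of the final check in L4. So the table covers all forbidden recommendations.

**Step 2: hot items are found.** For $|\theta|\le2$, define the increasing function

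$$w(\theta)=n^{-(1-\rho\theta)^2/(1-\rho)}=n^{-1+\rho\theta^2-a^2(1-\theta)^2}.$$

Let $j$ be an open item of scout $h$, let $i$ be the current user, and put $p=s_is_h$. On $\mathcal C$, formula (2) shows that given $u$ and $H_t$, the variable $s_iv_j$ is Gaussian with mean $(\rho p\theta_j+o(1))L$ and variance $1-\rho+o(1)$. Hence, uniformly,

$$\Pr(s_iv_j\ge\ell\mid u,H_t)=w(p\theta_j)\,n^{o(1)}\qquad\text{for }\ell\in\{L_-,L\}. \tag{8}$$

Let $\mathcal E=\mathcal C\cap\{\max_j|v_j|\le L\}$. Then $\Pr(\mathcal E^c)=O(1/L)$. By Doob's maximal inequality, with probability $1-o(1)$ we have $\Pr(\mathcal E^c\mid H_t)\le1/4$ in every round.

Consider such a round, and suppose that $\Pr(p\theta_j>0\mid H_t)\ge1/2$. Item $j$ is optimal if $s_iv_j>L$ and all other items have $|v_k|\le L$. The items are independent given $u$ and $H_t$, so

$$\pi_t(j)\ge w(|\theta_j|)\,n^{-o(1)}\Pr(\mathcal E,\;p\theta_j>0\mid H_t)\ge w(|\theta_j|)\,n^{-o(1)}. \tag{9}$$

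A scout's item has $\theta\ge1$ with probability $n^{-\rho-o(1)}$, and the same holds for $\theta\le-1$. Except with negligible probability, each completed step L1 therefore produces at least two items of each kind. In every round of L2 and L3, an item of each kind is then still open, and one of the two satisfies the sign condition of (9). By (5), it is recommended with probability at least $n^{-1+\rho-\gamma-o(1)}$. The probability of $n_2$ such rounds without an old item is at most $\exp(-n^{\nu-\gamma-o(1)})$.

In L4, the current sweeper has given only first ratings, so $p$ is uniform under the posterior. Thus (9) applies to every hot open item. Since $w(0.9)\ge n^{-1+0.79\rho}$, a given hot item survives $n_3$ such rounds with negligible probability. A union bound over links and items shows that timeouts and surviving hot items have total probability $o(1)$.

**Step 3: the other aborts.** Some scout's rating exceeds its cap with probability at most $Qn_1n^{-4\rho+o(1)}=o(1)$.

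The first $T_0$ rated items all have $|v_j|\le(1-\rho/4)L$, except with probability $2T_0n^{-(1-\rho/4)^2}=o(1)$. Also, all $|Z_t|\le2L$ with probability $1-o(1)$. On these events and $\mathcal C$, no critic's rating exceeds its cap.

Apply (7) to the open items in L4, with $D=Qn_3$. The expected number of sweeper replacements is at most $n^{0.31\rho}$. By Markov's inequality, the sweepers suffice with probability $1-o(1)$. Only $O(Q)$ scouts and carriers are needed.

By Lemma 3(iv), each quadruple in line 3 either causes an abort or is accepted, with conditional probability at least $n^{-108\rho^2}$. By binomial domination, the probability of completing line 3 with fewer than $G\le n^\nu$ cells is negligible. Finally, Lemmas 2 and 4 show that EVALUATE lacks a matching cell with probability $o(1)$.

Together, Steps 1 to 3 show that the algorithm aborts with probability $o(1)$.

**Step 4: the final ratings are positive.** Decode a string $\hat b$ from the output readings of EVALUATE by exhaustive search, using a default value if decoding fails. This string is used only in the analysis.

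Consider the $k$th link of line 5, with scout $h$ and input user $i$. Put $p=s_is_h$ and $\hat p=(-1)^{\hat b_k}\operatorname{sign}X$. The history determines $\hat p$ when L3 begins. Binding and Lemmas 2, 3(ii) and 4 give

$$\Pr(\text{this step L3 is reached and }\hat p\ne p)\le2n^{-0.3\rho^2}. \tag{10}$$

Call a hot open item of $h$ *wrong* if $\hat p\theta_j<0$. Let $W=\sum_jw(|\theta_j|)$, summed over the items that $h$ rated in L1 with $|\theta_j|\le2$. On $\mathcal C$, a heat has density $n^{-\rho\theta^2+o(1)}$ on $[-2,2]$, while $w(|\theta|)\le n^{-1+\rho\theta^2}$. So $\mathbb EW\le n_1n^{-1+o(1)}$. By Markov's inequality, with probability $1-o(1)$ we have $W\le n_1n^{-1+2\nu}$ in all $\lambda\le n^\nu$ links.

Now apply (8), separating the cases $p=\hat p$ and $p\ne\hat p$. Up to a term of negligible expectation, each round of L3 satisfies

$$\pi_t(\text{wrong items})\le n^{o(1)}\big(n_1w(-0.9)+W\Pr(p\ne\hat p\mid H_t)\big).$$

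Here $w(-0.9)\le n^{-1-2\rho}$. Sum over the links in which $W$ obeys its bound, and use (5) and (10). The expected number of wrong recommendations in these links is at most

$$n^{\gamma+o(1)}\,\lambda\,\frac{n_1n_2}{n}\big(n^{-2\rho}+n^{2\nu-0.3\rho^2}\big)+o(1)\le n^{\gamma+5\nu-0.3\rho^2+o(1)}+o(1)=o(1).$$

By (10) and Lemma 3(ii), with probability $1-o(1)$ all $\lambda$ links also have $\operatorname{sign}X'=p=\hat p$. The last item $j$ of L3 is not wrong, so $p\theta_j>0$. Since $X'$ has the sign of $\theta_jr'$, the last rating $r'$ is positive. This proves (a).

**The consequences.** TS satisfies (5), so (a) and (b) give the bound on total variation. Next, given an efficient agent, define a second agent that copies its probabilities until the first round that would violate (5), and plays TS from that round on. The second agent is always faithful. The two agents assign the same law to histories without a violation. Hence

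$$\Pr\nolimits_{\text{first}}(\text{no violation})\le\Pr\nolimits_{\text{first}}(\text{pass})+\Pr\nolimits_{\text{second}}(\text{fail})=o(1).\qquad ∎$$

**Remarks:** Theorem 1 concerns implementing TS and is not a regret lower bound. The constants are not optimized, and the result does not predict performance on benchmark datasets. The proof uses adaptive arrivals and the sign symmetry of the Gaussian prior. It does not cover i.i.d. arrivals, or the positive discretized factors in the regret analysis of [1].

## 5 Results with Restricted Recommendations

We now let the environment offer a *menu* of items with each user, chosen from the history. A one-item menu models a user who picks an item unaided and rates it. The Bayesian regret is

$$\mathbb E\sum_{t=1}^n\Big[\max_{j\in\text{menu}_t}U_{i_t}^\top V_j-U_{i_t}^\top V_{j_t}\Big],$$

and TS maximizes its posterior sample over the menu.

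### 5.1 A Nearly Linear Regret Gap

**Theorem 2.** *Assume that one-way functions exist. Fix $K\ge1$ and $\epsilon\in(0,1)$. There is a deterministic polynomial-time adaptive environment, with menus of one or two items, against which TS has regret $n^{-\omega(1)}$ and every efficient agent has regret at least $n^{1-\epsilon}$ for all large $n$.*

*Proof.* We build a *block* of $\mathrm{poly}(\lambda)$ rounds in which only the last menu has two items. In this proof $\eta=1/(\lambda^2G)$, and "w.o.p." means with all but negligible probability. A block is abandoned if any of its searches fails. W.o.p., all factors used in it have norm at most $\sqrt\lambda$.

**Step 1: reduce to signs.** If $K=1$, set $e=1$. Otherwise take $\lambda$ disjoint tuples of $K-1$ new items, and let $\lambda$ new users rate all items of each tuple. If the rows of $B$ are the factors of a tuple, its rating vectors are i.i.d. $\mathcal N(0,I+\varsigma^2BB^\top)$.

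Choose a tuple whose empirical second-moment matrix has all eigenvalues at least $2(1+\varsigma^2)$, and call its items *anchors*. W.o.p., each empirical matrix is within a factor of two of its mean in the semidefinite order. Each tuple thus qualifies with probability bounded away from zero. So w.o.p. a tuple is found, and it satisfies $BB^\top\succeq I$. Let $e$ be a unit vector orthogonal to the anchors, chosen as a function of their factors.

For each later user, define $s_i=\operatorname{sign}(U_i^\top e)$. In the analysis, condition on the anchors, on each $|U_i^\top e|$, and on each component of $U_i$ orthogonal to $e$.

Let each candidate user rate $\eta^{-3}$ new items once, and each anchor $\eta^{-3}$ times. Keep the user if the mean square on the new items is within $\eta$ of $2$ and the mean on each anchor is within $\eta$ of $0$. W.o.p., every kept user satisfies

$$\|U_i-s_ie\|=O(\eta). \tag{11}$$

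A candidate is kept with probability at least $(\eta/\lambda)^K$ for large $\lambda$. So polynomially many candidates supply, w.o.p., all the users needed below. These ratings do not depend on the signs, which remain independent and uniform.

**Step 2: measurements.** In a *pairing*, two kept users rate the same new item. Their ratings $(r,r')$ are centered Gaussians whose covariance depends on the signs only through $p=s_is_{i'}$. By (11), this covariance is

$$\begin{pmatrix}2&p\\p&2\end{pmatrix}+O(\eta).$$

For $|r|,|r'|\le3$, the likelihood of $p$ is therefore proportional to $\exp\big(p\,(rr'/3+O(\eta))\big)$.

A measurement consists of $\lambda$ pairings, and its reading is $\operatorname{sign}\sum rr'$. It is correct w.o.p. We may thus analyze the experiment in which the environment receives the true parities, and condition on these as well. Given its parity, a measurement carries no further information about the signs.

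**Step 3: cells.** To make a cell of level $0$, pair all six pairs of an unused quadruple. Accept it if all ratings lie in $[-3,3]$ and $|rr'/3-f_{kl}|\le\eta$ for each pair. This happens with probability $\Omega(\eta^6)$. The resulting law is proportional to $\exp(F+O(\eta))$.

To make a cell of level $m+1$, take two unused cells of level $m$ and measure their four pairs of corresponding users. Keep the first cell if all four parities are $+1$. Its new law is proportional to the product of the two old laws. By induction, a cell of level $m$ has law proportional to

$$\exp\big(2^mF+O(2^m\eta)\big).$$

Cells built from disjoint sets of users are conditionally independent.

Stop at $m=\lceil\log_2\lambda\rceil$. At each earlier level, the two laws on 16 points agree up to a factor $1+o(1)$. They therefore coincide in value with probability at least $(1-o(1))/16$. Start with $100^mG=\mathrm{poly}(\lambda)$ cells of level $0$. By Chernoff bounds, w.o.p. we can retain one cell in a hundred at each level, and end with $G$ cells.

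By Lemma 1, these cells all satisfy the majority relation w.o.p. Their joint law is within $O(G\lambda\eta+Ge^{-4\lambda})=O(1/\lambda)$ of the ideal law.

**Step 4: the decision.** Run EVALUATE. Then let the reference rate $\lambda$ new items $\lambda$ times each. W.o.p., some item $j^+$ has average rating above $1$, some item $j^-$ has average rating below $-1$, and all averages are accurate to within $0.1$.

Offer the menu $\{j^+,j^-\}$ to the input user $i$ of the bit $b_1$. By (11), $U_i=(-1)^{b_1}U_0+O(\eta)$. So, w.o.p., the better item is $j^+$ exactly when $b_1=0$, and the gap is at least $1$. By Lemma 2, the block reaches this decision with probability $1-o(1)$.

**Regret of TS.** The input $x$ is uniform. By Lemma 2(i) and binding, some function of the history names the better item, except with negligible probability. Given the history, the choice of TS has the same law as the better item. Hence TS errs with at most twice that probability. By Cauchy–Schwarz, its regret in the block is negligible.

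**Regret of efficient agents.** Replace the cells by ideal cells, at cost $o(1)$ in total variation. The whole history before the decision can then be simulated efficiently from $y$. Earlier blocks and Steps 1 to 3 are simulated from the model. Lemma 2(ii) supplies the parities of EVALUATE, and Step 2 turns them into ratings. The reference's ratings in Step 4 depend only on $\|U_0\|$.

By hiding, the probability that the decision is reached and the agent's choice identifies $b_1$ is at most $1/2+o(1)$. This is uniform over blocks, since a distinguishing circuit can hard-wire the block index. Thus the agent has regret at least $1/2-o(1)$ per block.

Finally, a block uses at most $\lambda^C$ rounds, users and items, for a constant $C$. Take $\lambda=n^{\epsilon/(2C)}$ and run $n^{1-\epsilon/2}$ blocks on disjoint users and items. Fill the remaining rounds with one-item menus. Summing over blocks proves both claims. ∎

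### 5.2 Equivalence with One-Way Functions

A *logging policy* is a polynomial-time adaptive environment whose menus all have one item. Let $O$ be its final history and let $\Theta=(U,V)$, both rounded to $n$ binary places. Call the policy *hard* if, for every efficient algorithm $\mathcal S$ and all large $n$, the total variation distance between $(O,\Theta)$ and $(O,\mathcal S(O))$ is at least $1/4$.

**Theorem 3.** *For every fixed $K\ge1$, a hard logging policy for model (1) exists if and only if one-way functions exist.*

*Proof.* Suppose that one-way functions exist. Run one block of Theorem 2 without its decision, and fill the remaining rounds with an unrelated user and item. Let $\hat b_1$ be decoded from $O$, and let $i$ be the input user of $b_1$. Consider the event that the block is completed and $\operatorname{sign}(U_0^\top U_i)=(-1)^{\hat b_1}$.

This event has probability $1-o(1)$ under $(O,\Theta)$. Under $(O,\mathcal S(O))$ it has probability at most $1/2+o(1)$, by the same simulation and hiding argument as above. So the policy is hard.

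For the converse we use the theorem of Impagliazzo and Luby [9], in the following form. If one-way functions do not exist, then for every polynomial-time samplable pair $(O,\Theta)$ there is an efficient $\mathcal S$ such that $(O,\Theta)$ and $(O,\mathcal S(O))$ are within total variation distance $1/n$ for infinitely many $n$. For any logging policy, $(O,\Theta)$ is samplable up to negligible error by drawing the factors and running the policy. So no policy is hard. ∎

**Remarks:** The converse is stated only for logging policies. It does not directly apply to histories generated by TS, because generating such a history already requires posterior samples.

## 6 Related Work

Zhao et al. [10] introduced probabilistic matrix factorization in a bandit setting. Kawale et al. [1] sample both sets of factors, and their model and protocol are the ones studied here. Later approximations use variational inference [11] and ensembles [12]. Phan et al. [13] show that small inference errors can harm the regret of TS. Our question is whether accurate inference is computationally possible. The identity between the law of the TS action and that of the optimal action is a standard tool, used systematically by Russo and Van Roy [14].

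Gillis and Glineur [4] prove that rank-one approximation with missing data is NP-hard. Hardt et al. [5] and Chawin and Haviv [6] prove hardness of matrix completion even for incoherent matrices. These are worst-case results in which the reduction chooses the entries. In our results every entry is drawn from (1).

The closest result is that of Gupta et al. [15], who show that one-way functions make posterior sampling hard for diffusion models. Their prior is built from the one-way function. Ours is a fixed product of Gaussians, and the function enters only through the choice of observations. Computational barriers for specially constructed reinforcement learning and bandit classes appear in [16, 17].

Several ingredients are borrowed. Encoding a logic gate in the ground states of a pairwise spin model is standard [18]. Consuming a prepared random gate to compute on hidden inputs follows Beaver's circuit randomization [19] and gate teleportation [20]. Improving cells by comparison and rejection is analogous to magic state distillation [21]. Our contribution is to realize these operations in the posterior of well-specified Gaussian PMF, and to make TS carry them out when only the arrivals are controlled.

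## 7 Conclusion

If one-way functions exist, no efficient agent can track Thompson sampling for rank-one Gaussian matrix factorization under adaptive arrivals, even within a small polynomial factor. With adaptively restricted menus, the same obstacle separates negligible regret from nearly linear regret at every fixed rank. A general guarantee that a particle filter or another efficient sampler tracks TS must therefore restrict how the data arrive. It remains open whether TS can be implemented efficiently for i.i.d. or otherwise non-adaptive arrivals, and whether Theorem 1 extends to higher ranks without menus.
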